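\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist[enumerate]{leftmargin=*,label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Arbitrage with Margin Risk and Recall Risk]{Arbitrage with Margin Risk and Recall Risk:\\ A Fundamental Theorem and Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
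\subjclass[2020]{Primary: 91G15; Secondary: 60G44, 91G10, 91G20}
\keywords{Short selling; Margin risk; Recall risk; Fundamental theorem of asset pricing; Put-call parity; Limits to arbitrage}

\begin{abstract}
Textbook arbitrage arguments assume that a short position can be kept open for as long as it is needed, but borrowed stock can be recalled. We develop arbitrage theory for a trader who has finite collateral and faces recall, in a general semimartingale market with a finite horizon. We prove a fundamental theorem of asset pricing for an arbitrary recall time, and another for a lending market driven by a finite Markov chain that is independent of prices and can always reach a ban on short sales. In the latter case, there is no free lunch with vanishing risk if and only if there is none under a permanent ban and the frictionless market admits no unbounded profit with bounded risk. Bounded violations of put-call parity can then be free of arbitrage, and bounded claims on prices cost as much to superhedge as under a permanent ban, however rare recalls are. We also study the worst-case expected utility of an arbitrage, over all markets in which the recall intensity has a given bound and prices do not jump at recall. It always equals that of a lottery paying the full profit unless recall occurs, if and only if relative risk aversion never exceeds two. A different closed form holds when relative risk aversion is non-decreasing and at least two.
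\end{abstract}

\maketitle

\section{Introduction}
An arbitrage trade usually has a short leg. The trader must borrow a security, and he must fund any interim loss with collateral. Either requirement can end the trade early. He may run out of collateral (margin risk), or the lender may ask for the security back (recall risk). About 2\% of the stocks on loan were recalled each month in the sample of \citet{DA02}. Short selling frictions have been linked to mispriced equity carve-outs \citep{LT03} and to violations of put-call parity \citep{ORW04,ERR18}.

\citet{GH19} brought the two risks together. They found the best time to cover a short position in a stock that follows a geometric Brownian motion, when recall occurs at an independent exponential time. They pointed out that the resulting loss of value bears on the standard no-arbitrage identities, but a model with one stock and one decision cannot say what becomes of those identities. Their observation raises three questions. Which price processes are free of arbitrage when short positions can be recalled? What happens to parity relations and hedging costs? How much is an arbitrage worth to a trader who may be recalled? We address these questions for general semimartingale prices and dynamic trading, over a finite horizon and without lending fees.

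The first answer involves two familiar conditions: no free lunch with vanishing risk (NFLVR), and the weaker condition of no unbounded profit with bounded risk (NUPBR). Suppose recall has a strictly positive intensity and does not make prices jump. Then the market satisfies NFLVR if and only if it satisfies NUPBR up to recall and NFLVR, under the ban, afterwards. The reason is that an arbitrageur who may be recalled at any moment can never afford to show a loss. Theorem~\ref{thm:general} proves a version of this for an arbitrary stopping time, with no assumption about its dependence on prices. Theorem~\ref{thm:chain} allows staggered recalls and re-borrowing, driven by an independent finite Markov chain that can always reach a ban. Its criterion does not involve the recall rates.

In such an independent lending market, recall has much the same effect on relative prices as a permanent ban. Any prices on a finite set of dates that admit a supermartingale measure for the recallable stocks, under which the other assets are martingales, extend to a model that satisfies NFLVR with recall (Theorem~\ref{thm:interp}). This permits bounded violations of put-call parity, which margin risk alone does not. Bounded claims on prices cost as much to superhedge as under the ban (Theorem~\ref{thm:hedge}). For a hedger with large absolute risk aversion $\gamma$ and a sufficient credit line, an independent recall with intensity $\e^{-\gamma\ell}$ acts as a collateral budget of $\ell$ (Theorem~\ref{thm:limit}).

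The third question has an exact, model-free answer for a wide range of preferences. Suppose a frictionless trader could turn $y<1$ dollars into one dollar without his wealth becoming negative. Without recall, a collateral budget $c$ then grows to $c/y$. Now let recall occur with intensity at most $\lambda$, without a price jump, and put $p=1-\e^{-\lambda T}$. One might guess that, in the least favourable market, the trade has expected utility
\[
pu(c)+(1-p)u(c/y).
\]
This guess ignores the possibility of being recalled at a loss. Theorem~\ref{thm:value} shows that it is nevertheless correct for all $c$ and $y$, precisely when relative risk aversion never exceeds two. The theorem also gives the value when relative risk aversion is non-decreasing and at least two. For constant relative risk aversion $\eta>2$, the cost of a small recall probability is of order $p^{1/(\eta-1)}$, rather than $p$.

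This article builds on the fundamental theorem of \citet{DS94} and its extensions to cone constraints by \citet{Kab97} and \citet{KK07}. Those extensions apply to a market with recall, and say that NFLVR is equivalent to the existence of a pricing measure for prices and recalls jointly. Our contribution is to determine when such a measure exists. Permanent bans were treated by \citet{Pul14}, and by \citet{CJ19} for converging prices, while \citet{AL09} studied put-call parity in a parametric model of buy-ins. The work of \citet{ACDJ17} and \citet{CY18} on random horizons asks when stopping preserves the absence of arbitrage, and describes the resulting deflators. Here the random time removes arbitrage. It is well known that an arbitrage requiring interim credit can coexist with optimal portfolios \citep{LW00,KK07}, and our examples use a construction from that literature.

\citet{SV97} and \citet{LL04} showed how interim losses limit arbitrage in particular models, and \citet{BEJM08} studied investment with a random horizon in a given model. \citet{FK11} considered optimal arbitrage under model uncertainty, without recall. We know of no earlier version of Theorem~\ref{thm:value}. Our hedging results are counterparts for recall of the theorems of \citet{SSC95} and \citet{BS98} on transaction costs. \citet{LS13} considered the related problem of pricing options when a Markov chain suspends trading.

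Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ftap} proves the fundamental theorems. Section~\ref{sec:prices} treats parity relations and hedging. Section~\ref{sec:value} computes the value of an arbitrage, and Section~\ref{sec:statics} examines how it depends on the parameters.

\section{Short Selling as a Constrained Trading Problem}
\label{sec:model}
\subsection{Trading with a collateral budget}
Fix $T\in(0,\infty)$ and a probability space with a filtration $\mathfrak{G}=(\G_t)_{t\leq T}$ that satisfies the usual conditions. All prices are discounted. A \emph{market} $(R,C)$ consists of an $\R^d$-valued semimartingale $R$ and a polyhedral convex cone $C\subseteq\R^d$. It is \emph{frictionless} if $C=\R^d$. A \emph{strategy} is a predictable, $R$-integrable, $C$-valued process $H$, and $X=H\cdot R$ is its gains process. The strategy is \emph{admissible} if $X\geq-c$ for some constant $c$. This is how margin risk enters the model: all interim losses must be covered by a finite collateral budget.

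The market satisfies no arbitrage (NA) if $X_T\geq0$ implies $X_T=0$, for all admissible strategies. It satisfies NUPBR if $\{X_T\,|\,X\geq-1\}$ is bounded in probability. It satisfies NFLVR if the $L^\infty$-closure of the bounded claims dominated by admissible terminal gains contains no non-negative claim other than zero. A \emph{pricing measure} is a probability measure $\Q\sim\P$ such that $\E_\Q(X_T)\leq0$, for all admissible strategies. We write $\M(R,C)$ for the set of pricing measures. The superhedging price of a bounded claim $g$ is
\[
\pi(g)\coloneqq\inf\{x\in\R\,|\,x+X_T\geq g\text{ for some admissible strategy}\}.
\]
We shall use the following known results.

\begin{proposition}
\label{prop:known}
Let $(R,C)$ be a market.
\begin{enumerate}
\item NFLVR is equivalent to NA and NUPBR together, and also to $\M(R,C)\neq\varnothing$. In that case, $\pi(g)=\sup_{\Q\in\M(R,C)}\E_\Q(g)$, for all bounded $g$.
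\item Suppose NFLVR holds, $\G_0$ is trivial and $f$ is bounded. Then the process $U_t\coloneqq\esssup_{\Q\in\M(R,C)}\E_\Q(f\,|\,\G_t)$ has a c\`adl\`ag version, and there is a strategy $L$ such that $L\cdot R-U$ is non-decreasing.
\item Let $C=[0,\infty)^m\times\R^{d-m}$. If the first $m$ components of $R$ are supermartingales under $\Q\sim\P$, and the others are martingales, then $\Q\in\M(R,C)$.
\item Let $Z$ be a \emph{deflator}, meaning that $Z>0$ and that $Z$ and $ZR$ are local martingales. Then $Z(c+X)$ is a supermartingale whenever $c+X\geq0$, and $(R,\R^d)$ satisfies NUPBR.
\end{enumerate}
\end{proposition}

Part (a) is due to \citet[Theorem~1.2 and Lemma~2.2]{Kab97}, with the duality following from the weak$^*$ closedness proved there. His closedness hypothesis holds for polyhedral cones by \citet{CS11}. Part (b) is from \citet[Theorem~3.1 and Proposition~4.1]{FK97}. Part (c) follows from \citet[Proposition~3.1]{Kal04}, and (d) from \citet{AS94}. See also \citet[Sections~3 and~4]{Pul14}.

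Let $\Q\in\M(R,C)$ and let $\tau\leq T$ be a stopping time. If $W$ is adapted, c\`adl\`ag and bounded below, and $W-W^\tau$ is a gains process in $(R,C)$, then
\begin{equation}
\label{eq:cond}
\E_\Q(W_T\,|\,\G_\tau)\leq W_\tau.
\end{equation}
Indeed, $\ind{B}(W-W^\tau)$ is an admissible gains process, for each $B\in\G_\tau$ on which $W_\tau$ is bounded. This allows pricing measures to be pasted together.

\begin{lemma}
\label{lem:paste}
If $(R^\tau,C_1)$ and $(R-R^\tau,C_2)$ satisfy NFLVR, then so does the market in which positions lie in $C_1$ up to time $\tau$ and in $C_2$ afterwards.
\end{lemma}
\begin{proof}
Let $\Q_1$ and $\Q_2$ be pricing measures for the two markets, with density processes $Z^1$ and $Z^2$, and let $\Q$ have density $Z^1_\tau Z^2_T/Z^2_\tau$. If $X$ is an admissible gains process, \eqref{eq:cond} gives $\E_\Q(X_T)=\E_{\Q_1}(\E_{\Q_2}(X_T\,|\,\G_\tau))\leq\E_{\Q_1}(X_\tau)\leq0$.
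\end{proof}

\subsection{Two models of recall}
Let the $\R^d$-valued semimartingale $S$ describe prices, and let the polyhedral cone $K$ contain the positions that need no borrowed stock. The main example is $K=[0,\infty)^m\times\R^{d-m}$, for $m$ stocks and $d-m$ derivatives. The choice $K=\{0\}$ means that recall closes the whole trade. We call $(S,K)$ the \emph{market with a permanent ban}.

In the first model, a \emph{recall time} is any stopping time $\rho$ with values in $(0,T]\cup\{\infty\}$, and strategies must satisfy $H_t\in K$, for all $t>\rho$. A short seller therefore bears any price jump at time $\rho$. Recall may depend on prices, and it may change their subsequent dynamics. This is the market $((S^\rho,S-S^\rho),\R^d\times K)$, so Proposition~\ref{prop:known} applies to it.

In the second model, $S$ is defined on a space with a filtration $\mathfrak{F}=(\F_t)_{t\leq T}$ that satisfies the usual conditions, where $\F_0$ is trivial. An \emph{independent lending market} is a right-continuous Markov chain $\xi$ on a finite set, with constant transition rates $\lambda_{ij}$, together with a polyhedral cone $K_i\supseteq K$ for each state $i$. The chain starts in a state $0$ with $K_0=\R^d$. There is also a state $*\neq0$ with $K_*=K$, which can be reached from every state. We work on the product of the original space with the path space of $\xi$, under the product measure, and $\mathfrak{G}$ is the augmented product filtration. Strategies must satisfy $H_t\in K_{\xi_{t-}}$. This is again a market in the sense above, with prices $(\ind{\{\xi_-=i\}}\cdot S)_i$ and cone $\prod_iK_i$. We write $\rho$ for the first jump time of $\xi$. In this model, $(S,\R^d)$ and $(S,K)$ always refer to $\mathfrak{F}$.

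For example, each stock may be recalled at its own positive rate and become available again at another rate. The recall mechanism of \citet{GH19} is the case of two states, with $*$ absorbing. The following standard fact lets us fix the path of the chain.

\begin{lemma}
\label{lem:sections}
In an independent lending market, an $S$-integrable $\mathfrak{F}$-predictable process is $S$-integrable in $\mathfrak{G}$, with the same gains. Conversely, let $H$ be $\mathfrak{G}$-predictable and $S$-integrable, with gains $X$. Then, for almost every path $e$ of $\xi$, the process $H(\cdot,e)$ is $\mathfrak{F}$-predictable and $S$-integrable, with gains $X(\cdot,e)$.
\end{lemma}
\begin{proof}
By independence, $S$ has the same characteristics in both filtrations. Integrability is a pathwise condition on the integrand and the characteristics \citep[Theorem~III.6.30]{JS03}. Up to indistinguishability, the $\mathfrak{G}$-predictable sets are generated by sets $(s,t]\times B\times B'$, with $B\in\F_s$ and $B'$ determined by $\xi$ up to time $s$. The assertions about predictability and integrability now follow from Fubini's theorem. The gains agree for indicators of the generating sets. This extends to bounded integrands by a monotone class argument, and then to all integrands by truncation. In both steps the integrals converge uniformly in probability, and hence almost surely along a subsequence.
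\end{proof}

\section{The Fundamental Theorem with Recall Risk}
\label{sec:ftap}
\subsection{An arbitrary recall time}
A price jump at recall could rescue a losing position. We therefore single out the event on which the trader cannot be sure that the jump has some minimum size:
\[
\Gamma\coloneqq\{\rho\leq T\}\cap\bigcap_{n\geq1}\bigl\{\P\bigl(\rho\leq T,\ |\Delta S_\rho|<1/n\,\big|\,\G_{\rho-}\bigr)>0\bigr\}\in\G_{\rho-}.
\]
We have $\Gamma=\{\rho\leq T\}$ if prices do not jump at recall, and also if recall causes a squeeze whose size may be arbitrarily small. Let $A$ be the compensator of $\ind{\Gamma}\ind{\{\rho\leq t\}}$, and set
\[
\theta_t\coloneqq\inf\{s>t\,|\,A_s>A_t\}\wedge T,
\]
for all $t\in[0,T)$. This is the next time at which a recall of that kind is possible.

\begin{theorem}
\label{thm:general}
Let $S$ be any semimartingale and $\rho$ any recall time. The market with recall satisfies NFLVR if and only if
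\begin{enumerate}
\item $(S^\rho,\R^d)$ satisfies NUPBR;
\item $(\ind{(t,\theta_t]}\cdot S^\rho,\R^d)$ satisfies NA, for each $t\in[0,T)$; and
\item $(S-S^\rho,K)$ satisfies NFLVR.
\end{enumerate}
If $\rho$ has a strictly positive intensity and $\Gamma=\{\rho\leq T\}$, then (b) holds automatically.
\end{theorem}
\begin{proof}
The conditions are necessary, since each concerns a subset of the available strategies. Under the hypotheses of the final sentence, $\theta_t=t$ on $\{t<\rho\}$, so the price process in (b) vanishes.

Suppose (a)--(c) hold. By Proposition~\ref{prop:known}(a) and Lemma~\ref{lem:paste}, it is enough to show that $(S^\rho,\R^d)$ satisfies NA. Let $X=H\cdot S^\rho$ be admissible, with $X_T\geq0$. We shall prove that $X\geq0$ at all times. Then $nX\geq-1$, for all $n$, and (a) forces $X_T=0$.

On $\{\rho\leq T\}$ we have $X_{\rho-}+H_\rho^\top\Delta S_\rho=X_T\geq0$. Hence, the event
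\[
B_n\coloneqq\Gamma\cap\{X_{\rho-}+|H_\rho|/n<0\}\in\G_{\rho-}
\]
meets $\{|\Delta S_\rho|<1/n\}$ in a null set. By the definition of $\Gamma$, it is itself null. So $X_{\rho-}\geq0$ on $\Gamma$, and
\begin{equation}
\label{eq:support}
\E\biggl(\int_0^T\ind{\{X_{s-}<0\}}\dd A_s\biggr)=\P\bigl(\Gamma\cap\{X_{\rho-}<0\}\bigr)=0.
\end{equation}

Fix $t<T$. Let $\sigma\coloneqq\theta_t$ on $\{\theta_t>t,\ \Delta A_{\theta_t}>0\}$, and $\sigma\coloneqq\infty$ elsewhere. The graph of $\sigma$ is the predictable set $(t,\theta_t]\cap\{\Delta A>0\}$, so $\sigma$ is announced by stopping times $\sigma_n\geq t$. Put $\zeta\coloneqq X_{\sigma-}$ on $\{\sigma<\infty\}$, and $\zeta\coloneqq X_{\theta_t}$ elsewhere, so that $X_{\sigma_n\wedge\theta_t}\to\zeta$.

We claim that $\zeta\geq0$. If $\sigma<\infty$, this follows from \eqref{eq:support}, since $\mathrm{d}A$ has an atom at $\sigma$. If $\sigma=\infty$ and $\theta_t=T$, then $\zeta=X_T\geq0$. In the remaining case, $A_{\theta_t}=A_t$ and $\mathrm{d}A$ charges $(\theta_t,s]$, for every $s\in(\theta_t,T]$. By \eqref{eq:support}, there are times $s_k>\theta_t$ decreasing to $\theta_t$ with $X_{s_k-}\geq0$, and right continuity gives $X_{\theta_t}\geq0$.

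By (a) and (b), the market in (b) has a pricing measure $\Q$. The random variables $\ind{\{X_t<0\}}(X_{\sigma_n\wedge\theta_t}-X_t)$ are admissible terminal gains in that market, and they have a common lower bound. Fatou's lemma gives
\[
\E_\Q\bigl(\ind{\{X_t<0\}}(\zeta-X_t)\bigr)\leq0.
\]
Since $\zeta\geq0$, it follows that $X_t\geq0$ almost surely. Right continuity completes the proof.
\end{proof}

The case $K=\{0\}$ gives an economic meaning to the gap between the two no-arbitrage conditions. If trading ends at a time that has a strictly positive intensity, and prices do not jump then, NUPBR and NFLVR are the same condition.

\subsection{An independent lending market}
Suppose $(S,K)$ satisfies NFLVR. Given a bounded $\F_T$-measurable claim $f$, let
\begin{equation}
\label{eq:U}
U_t\coloneqq\esssup_{\Q\in\M(S,K)}\E_\Q(f\,|\,\F_t)
\end{equation}
be the cost of superhedging it under a permanent ban, and let $L$ be the $K$-valued strategy from Proposition~\ref{prop:known}(b). The next lemma shows that a superhedger must hold this amount even while every stock can be borrowed.

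\begin{lemma}
\label{lem:floor}
Suppose $(S,K)$ satisfies NFLVR. Let $W=x+H\cdot S$, where $H$ is admissible in an independent lending market. If $W_T\geq f$, then $W\geq U$ on $[0,T]$.
\end{lemma}
\begin{proof}
Put $G\coloneqq W-U$. Call a state $j$ \emph{safe} if, almost surely, $G_s\geq0$ for all $s<T$ such that $\xi_s=j$. We must show that every state is safe.

Fix $s<T$. For almost every path $e$ that equals $*$ on $[s,T]$, the process $H(\cdot,e)$ is $K$-valued after time $s$. Lemma~\ref{lem:sections} and \eqref{eq:cond} give $W_s(\cdot,e)\geq\E_\Q(f\,|\,\F_s)$, for every $\Q\in\M(S,K)$, whence $G_s(\cdot,e)\geq0$. If $\lambda_*$ is the rate of leaving $*$, the Markov property yields
\[
0=\P(G_s<0,\ \xi=*\text{ on }[s,T])=\e^{-\lambda_*(T-s)}\P(G_s<0,\ \xi_s=*).
\]
Since $G$ and $\xi$ are right-continuous, $*$ is safe.

Now suppose $j$ is safe and $\lambda_{ij}>0$, and let $N^{ij}$ count the transitions from $i$ to $j$. The jump times of $\xi$ have atomless laws and are independent of $S$ and $U$. So neither $S$ nor $U$ jumps at those times, and neither does $G$. Consequently,
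\[
0=\E\biggl(\int_0^T\ind{\{G_{s-}<0\}}\dd N^{ij}_s\biggr)=\lambda_{ij}\E\biggl(\int_0^T\ind{\{G_s<0,\,\xi_s=i\}}\dd s\biggr),
\]
and right continuity shows that $i$ is safe. As $*$ can be reached from every state, the result follows by induction.
\end{proof}

\begin{theorem}
\label{thm:chain}
An independent lending market satisfies NFLVR if and only if the frictionless market $(S,\R^d)$ satisfies NUPBR and the market with a permanent ban $(S,K)$ satisfies NFLVR.
\end{theorem}
\begin{proof}
Suppose the lending market satisfies NFLVR. Strategies in $(S,K)$ are always available, so that market satisfies NFLVR. If $X\geq-1$ is a frictionless gains process, then $X^\rho$ is available too, and $\P(X^\rho_T>n)\geq\P(\rho>T)\P(X_T>n)$. Hence, $(S,\R^d)$ satisfies NUPBR.

Conversely, suppose the two conditions hold. If $X\geq-1$ is a gains process in the lending market, Lemma~\ref{lem:sections} shows that $\P(X_T>n)$ is at most the supremum of the same probability over frictionless gains processes bounded below by $-1$. So the lending market satisfies NUPBR. If $X$ is admissible and $X_T\geq0$, then Lemma~\ref{lem:floor}, with $f=0$, gives $X\geq0$. NUPBR then forces $X_T=0$, which proves NA.
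\end{proof}

\subsection{The effect of a notice period}
Theorem~\ref{thm:chain} depends on recall being a surprise. Any guaranteed notice period restores the classical condition.

\begin{proposition}
\label{prop:notice}
Suppose notice is given at an independent exponential time $\nu$, and strategies must be $K$-valued after time $\nu+\delta$, where $\delta>0$. This market satisfies NFLVR if and only if $(S,\R^d)$ does.
\end{proposition}
\begin{proof}
If $\Q\in\M(S,\R^d)$, its product with the law of $\nu$ is a pricing measure, by Lemma~\ref{lem:sections}. Conversely, let $\Q$ be a pricing measure for the market with notice. A frictionless strategy supported on $(s,s+\delta]$ becomes available after multiplication by $\ind{\{\nu>s\}}$. Hence, the restriction of $\Q(\,\cdot\,|\,\nu>s)$ to $\F_T$ is a frictionless pricing measure for that period. Cover $(0,T]$ with finitely many such periods and apply Lemma~\ref{lem:paste}.
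\end{proof}

\section{Consequences for Relative Prices}
\label{sec:prices}
\subsection{Parity relations}
Let $D$ be the value of a fixed portfolio of assets and cash, with $D_T=0$. An example is the spread between a stock and its synthetic counterpart in put-call parity. If $D$ is bounded, both the long and the short position in it are admissible. Frictionless NFLVR then gives $D\equiv0$, by \eqref{eq:cond}. So margin risk alone cannot sustain a bounded violation, and neither can recall with notice, as in Proposition~\ref{prop:notice}.

Recall without notice can. To show this, we use a conditioning argument that goes back to \citet{DS95}; see also \citet{RR13} and \citet{CT15}.

\begin{lemma}
\label{lem:bridge}
Let $0\leq s<t\leq T$ and $y\in(0,1]$. On some filtered probability space there is a continuous submartingale $Y$ with values in $(0,1]$, equal to $y$ on $[0,s]$ and to $1$ on $[t,T]$, such that $1/Y$ is a local martingale.
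\end{lemma}
\begin{proof}
Assume $y<1$. Let $B$ be a Brownian motion under $\widetilde\P$, and choose $k$ such that $\widetilde\P(B_t-B_s>k)=y$. Let $Y$ be the continuous martingale of conditional probabilities of this event, and let $\P$ have density $Y_T/y$ with respect to $\widetilde\P$. Then $Y_t=1$ and $Y>0$, $\P$-a.s. Since $Y^2$ is a $\widetilde\P$-submartingale, Bayes' rule shows that $Y$ is a $\P$-submartingale. Let $\tau_n$ be the first time $Y$ falls to $1/n<y$. Bayes' rule also shows that $1/Y^{\tau_n}$ is a $\P$-martingale, and $\P(\tau_n\leq T)\leq1/(ny)$.
\end{proof}

We call $Y$ a \emph{bridge} from $y$ over $[s,t]$. Note that $1/Y$ is a deflator for $Y$.

\begin{theorem}
\label{thm:interp}
Let $K=[0,\infty)^m\times\R^{d-m}$ and $0=t_0<\dots<t_n=T$. Suppose $(S_{t_k})_{k\leq n}$ is an $(\F_{t_k})$-adapted sequence such that, under some $\Q\sim\P$, its first $m$ components are supermartingales and the others are martingales. Then, on an extension of the probability space, there is a semimartingale $S'$ with $S'_{t_k}=S_{t_k}$ for all $k$, which satisfies NFLVR in every independent lending market. Prices that are non-negative on the given dates remain so, and fixed portfolios that are bounded on those dates remain bounded.
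\end{theorem}
\begin{proof}
Adjoin independent bridges $Y^k$ from $1/2$ over $[t_k,t_{k+1}]$, and extend $\P$ and $\Q$ by taking products. Put $a_k\coloneqq S_{t_k}-\E_\Q(S_{t_{k+1}}\,|\,\F_{t_k})\in[0,\infty)^m\times\{0\}$, and define
\[
S'_t\coloneqq\E_\Q(S_{t_{k+1}}\,|\,\F_t)+2a_k(1-Y^k_t),
\]
for all $t\in[t_k,t_{k+1}]$. This agrees with $S$ at both endpoints. It preserves non-negativity, and it is linear in $S$, which gives the assertion about boundedness.

Under $\Q$, the first $m$ components of $S'$ are supermartingales and the others are martingales. So $(S',K)$ satisfies NFLVR. Next, put $Z\coloneqq\prod_k(2Y^k)^{-1}$. On $[t_k,t_{k+1}]$, the process $Z$ is a constant multiple of $1/Y^k$, and $ZS'$ is the same multiple of
\[
\frac{\E_\Q(S_{t_{k+1}}\,|\,\F_t)}{Y^k_t}+2a_k\biggl(\frac1{Y^k_t}-1\biggr).
\]
Both terms are $\Q$-local martingales, by independence. So $Z$ is a deflator under $\Q$, and $(S',\R^d)$ satisfies NUPBR. Theorem~\ref{thm:chain} now applies.
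\end{proof}

For example, take a positive martingale $M$ and $b>0$. Price a call and a put on $M_T$, with the same strike, by conditional expectation, and let the stock price be $M_{t_k}+b(1-t_k/T)$. Then put-call parity fails by exactly $b(1-t_k/T)$ on each date. The theorem embeds these prices in a model that has a bounded spread and satisfies NFLVR with recall, however small the recall rate.

\subsection{Recall risk as a margin requirement}
Let $f$ and $U$ be as in \eqref{eq:U}, and let $\ell\geq0$. Consider a hedger who is never recalled, but whose liability is marked at $U$, and who can fund a shortfall of at most $\ell$. His hedging cost is
\[
\Pi_\ell(f)\coloneqq\inf\{x\,|\,x+X\geq U-\ell\text{ and }x+X_T\geq f,\text{ for some gains process $X$ in }(S,\R^d)\}.
\]
The next result shows that this is also the cost to a hedger who can be recalled, but who receives $\ell$ in compensation for the first recall.

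\begin{theorem}
\label{thm:hedge}
Suppose $(S,K)$ satisfies NFLVR and $f$ is bounded and $\F_T$-measurable. In every independent lending market,
\[
\pi\bigl(f-\ell\ind{\{\rho\leq T\}}\bigr)=\Pi_\ell(f),
\]
for all $\ell\geq0$. In particular, $\pi(f)=U_0$.
\end{theorem}
\begin{proof}
If $W$ superhedges $f-\ell\ind{\{\rho\leq T\}}$, then $W+\ell$ superhedges $f$, so $W\geq U-\ell$ by Lemma~\ref{lem:floor}. The constant path of $\xi$ has positive probability. By Lemma~\ref{lem:sections}, fixing that path gives a frictionless wealth process that satisfies both constraints in the definition of $\Pi_\ell(f)$.

Conversely, given such a wealth process, follow its strategy up to time $\rho$ and follow $L$ afterwards. For $t\geq\rho$, the resulting wealth satisfies $W_t\geq W_\rho+U_t-U_\rho\geq U_t-\ell$. So the strategy is admissible and superhedges $f-\ell\ind{\{\rho\leq T\}}$. Finally, $\Pi_0(f)\geq U_0$ by definition, and $L$ attains this bound.
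\end{proof}

Risk aversion makes the same connection without any compensation. Let recall be permanent and occur at an independent exponential time with intensity $\lambda$, and write $\E^\lambda$ for the corresponding expectation. A seller with absolute risk aversion $\gamma$ and credit line $c$ needs the capital
\[
\pi_{\gamma,\lambda}(f)\coloneqq\inf\bigl\{x\,\big|\,x+X\geq-c\text{ and }\E^\lambda\bigl(\e^{\gamma(f-x-X_T)}\bigr)\leq1,\text{ for some $X$}\bigr\},
\]
where $X$ ranges over the gains processes in the market with recall.

\begin{theorem}
\label{thm:limit}
Suppose the conditions of Theorem~\ref{thm:chain} hold and $f$ is bounded and $\F_T$-measurable. Let $\gamma\to\infty$, with $\lambda=\lambda(\gamma)>0$ bounded and $\gamma^{-1}\ln(1/\lambda)\to\ell\in[0,\infty)$. If $\ell+\|f\|_\infty\leq c<\infty$, then $\pi_{\gamma,\lambda}(f)\to\Pi_\ell(f)$.
\end{theorem}
\begin{proof}
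Put $g\coloneqq f-\ell\ind{\{\rho\leq T\}}$. Given $x>\Pi_\ell(f)$, the previous proof provides a wealth process with $W_0=x$, $W\geq U-\ell\geq-c$ and $W_T\geq g$. For each $\varepsilon>0$,
\[
\E^\lambda\bigl(\e^{\gamma(f-W_T-\varepsilon)}\bigr)\leq\e^{-\gamma\varepsilon}(1+\lambda T\e^{\gamma\ell})\to0.
\]
Hence, $\limsup\pi_{\gamma,\lambda}(f)\leq\Pi_\ell(f)$.

Conversely, suppose $\pi_{\gamma,\lambda}(f)<x$ along a sequence. Choose wealth processes $W^\gamma\geq-c$ that start from $x$ and satisfy $\E^\lambda(\e^{\gamma(f-W^\gamma_T)})\leq1$. On $\G_T$,
\[
\frac{\mathrm{d}\P^\lambda}{\mathrm{d}\P^1}=\lambda^{\ind{\{\rho\leq T\}}}\e^{(1-\lambda)(\rho\wedge T)}\geq\exp\bigl(-\gamma\ell\ind{\{\rho\leq T\}}-o(\gamma)\bigr),
\]
with a deterministic error term. So $\E^1(\e^{\gamma(g-W^\gamma_T)})\leq\e^{o(\gamma)}$, and Markov's inequality shows that $(g-W_T^\gamma)^+\to0$ in $\P^1$-probability. These random variables are uniformly bounded. It follows that $\E_\Q(g)\leq x$, for every pricing measure $\Q$ of the market with recall. Proposition~\ref{prop:known}(a) and Theorem~\ref{thm:hedge} give $\Pi_\ell(f)=\pi(g)\leq x$.
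\end{proof}

To illustrate, let $S$ be a geometric Brownian motion in its own filtration, with $K=[0,\infty)$ and $f=(\kappa-S_T)^+$. Pricing measures for the ban can give $S$ any negative drift, so $U_t=\kappa$, for all $t<T$. Since wealth processes are continuous, $\Pi_\ell(f)$ is the cost of replicating $f\vee(\kappa-\ell)=\kappa-\min(S_T,\ell,\kappa)$. Thus,
\[
\Pi_\ell(f)=\mathrm{Call}(\ell\wedge\kappa)+\kappa-S_0,
\]
where $\mathrm{Call}(k)$ is the Black--Scholes price of a call with strike $k$. This is put-call parity with the strike of the call capped at $\ell$.

\section{The Value of an Arbitrage}
\label{sec:value}
\subsection{A worst-case problem}
Fix $\lambda>0$ and $y\in(0,1)$. Let $\mathscr{C}(y)$ be the class of all markets with a recall time, on any filtered probability space and with any $d$ and $K$, such that
\begin{enumerate}[label=(\roman*)]
\item the compensator of $\ind{\{\rho\leq t\}}$ is $\int_0^{t\wedge\rho}\lambda_s\dd s$, where $0\leq\lambda_s\leq\lambda$;
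\item $S$ does not jump at time $\rho$; and
\item the frictionless market has a wealth process $Y=y+H\cdot S\geq0$ with $Y_T\geq1$.
\end{enumerate}
For example, (iii) holds with $Y=1-D/b$ if a spread satisfies $D\leq b$, $D_0\in(0,b)$ and $D_T=0$. Recall need not be independent of prices.

Let $u\in C^2(0,\infty)$ satisfy $u'>0$ and $u''\leq0$, and set $u(0)\coloneqq u(0+)$. Write $I\coloneqq u((0,\infty))$, and let $\eta(w)\coloneqq-wu''(w)/u'(w)$ denote relative risk aversion. The value of the arbitrage to a trader with collateral budget $c>0$ is
\begin{equation}
\label{eq:V}
V(c,y)\coloneqq\inf_{\mathscr{C}(y)}\ \sup_{X\geq-c}\E\bigl(u(c+X_T)\bigr),
\end{equation}
where $X$ ranges over the gains processes in the market with recall. An undefined expectation is taken to be $-\infty$. We put $p_t\coloneqq1-\e^{-\lambda(T-t)}$ and $p\coloneqq p_0$.

\subsection{Constructing candidate solutions}
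It is convenient to work with the wealth $\Phi(t,y,v)$ needed to secure expected utility $v$, when $Y_t=y$ and recall has not yet occurred. One unfavourable market keeps $Y$ constant until just before maturity. This suggests the function $\varphi$ determined by
\begin{equation}
\label{eq:phi}
p_tu\bigl(\varphi(t,y,v)\bigr)+(1-p_t)u\bigl(\varphi(t,y,v)/y\bigr)=v,
\end{equation}
for all $t\in[0,T]$, $y\in(0,1]$ and $v\in I$. This equation has a unique solution, which lies in $[yu^{-1}(v),u^{-1}(v)]$. The solution is of class $C^2$, non-decreasing in $y$ and strictly increasing in $v$.

However, the market may also move $Y$, and the trader's gain from a move is linear in its size. He can protect himself against all moves only if $\Phi$ is concave in $y$. The relevant property of his preferences is the curvature of $h(\alpha)\coloneqq u(1/\alpha)$, for which
\begin{equation}
\label{eq:h}
h''(\alpha)=\alpha^{-3}u'(1/\alpha)\bigl(2-\eta(1/\alpha)\bigr).
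\end{equation}
This is the source of the threshold $\eta=2$. Below it, $\varphi$ will turn out to be concave. Above it, the natural candidate is the chord of $\varphi$ between $y=0$ and $y=1$. The following lemma converts any chord into an upper bound.

\begin{lemma}
\label{lem:upper}
Let $y=q_1y_1+q_2y_2$, where $y_1,y_2\in(0,1]$ and $q_1,q_2>0$ sum to one. If $v\in I$ and $c<\sum_iq_i\varphi(0,y_i,v)$, then there is a market in $\mathscr{C}(y)$ in which the trader's expected utility cannot exceed $v$. It has one asset and an independent exponential recall time, and it satisfies NFLVR.
\end{lemma}
\begin{proof}
For $\delta\in(0,T/2)$, put $J_i(w)\coloneqq p_{2\delta}u(w)+(1-p_{2\delta})u(w/y_i)$ and $w_i\coloneqq\varphi(2\delta,y_i,v)$, so that $J_i(w_i)=v$. Choose $\delta$ small enough that $c\leq\sum_iq_iw_i$. Let $\iota\in\{1,2\}$ be a random index with
\[
\P(\iota=i)=kq_i/J_i'(w_i),
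\]
where $k>0$ is a normalising constant. The index is revealed at time $\delta$. Let $Y$ equal $y$ on $[0,\delta)$ and $y_\iota$ on $[\delta,T-\delta]$, and then follow a bridge from $y_\iota$ over $[T-\delta,T]$. Take $S\coloneqq1-Y$ and $K\coloneqq[0,\infty)$, and let recall be independent with intensity $\lambda$. This market belongs to $\mathscr{C}(y)$.

If the probabilities of the two indices are changed to $q_1$ and $q_2$, then $S$ becomes a supermartingale and $Y^{T-\delta}/Y$ becomes a deflator for it, where $Y^{T-\delta}$ is the stopped process. So NFLVR holds, by Theorem~\ref{thm:chain}.

Let $W=c+H\cdot S\geq0$ be an available wealth process, and note that $W_{T-\delta}=W_\delta$. Over the last period, $S$ is a $\P$-supermartingale and $1/Y$ is a deflator. Proposition~\ref{prop:known}(c,d) and \eqref{eq:cond} therefore show that $\E(W_T\,|\,\G_{T-\delta})$ is at most $W_\delta$ on $\{\rho\leq T-\delta\}$, and at most $W_\delta/y_\iota$ elsewhere. Since $\P(\rho\leq T-\delta\,|\,\G_\delta)\geq p_{2\delta}$, Jensen's inequality and the concavity of $J_i$ give
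\[
\E\bigl(u(W_T)\,|\,\G_\delta\bigr)\leq J_\iota(W_\delta)\leq v+J_\iota'(w_\iota)(W_\delta-w_\iota).
\]
Here $W_\delta=c-H_\delta(y_\iota-y)$, with $H_\delta$ independent of $\iota$. Given $H_\delta$, the two possible values of $W_\delta$ are non-negative and have $q$-average $c$. So $W_\delta$ is bounded, and
\[
\E\bigl(u(W_T)\bigr)\leq v+k\Bigl(c-\sum_iq_iw_i\Bigr)\leq v.\qedhere
\]
\end{proof}

\subsection{Verifying the candidate solutions}
The lower bound comes from a strategy that uses only the path of $Y$ and the time of recall. It is generated by a concave function, in the manner of \citet{Fer02}. The additional ingredient is a utility target that rises just fast enough to pay for the risk of recall.

\begin{lemma}
\label{lem:lower}
Let $\varepsilon\in(0,1)$, and let $\Phi:[0,T]\times[\varepsilon,1]\times I\to(0,\infty)$ be of class $C^2$. Writing $a\coloneqq u^{-1}(v)$, suppose that
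\begin{enumerate}
\item $\Phi$ is concave and non-decreasing in $y$, with $\Phi(t,1,v)=a$;
\item $\partial_t\Phi+\lambda(v-u(\Phi))\partial_v\Phi\leq0$; and
\item $v-u(\Phi)\leq Mau'(a)$, for some constant $M$.
\end{enumerate}
If $\Phi(0,\varepsilon+(1-\varepsilon)y,v_0)\leq c$, then the trader can achieve an expected utility of at least $v_0$ in every market in $\mathscr{C}(y)$.
\end{lemma}
\begin{proof}
Let $\widehat Y$ be the wealth process $\varepsilon+(1-\varepsilon)Y$, stopped when it first reaches $[1,\infty)$, and put $\overline Y\coloneqq\widehat Y\wedge1$. Then $\overline Y$ takes values in $[\varepsilon,1]$, ends at $1$, and does not jump at time $\rho$. Moreover, $\widehat Y-\overline Y$ is non-decreasing. Define the target pathwise by
\[
\frac{\mathrm{d}v_t}{\mathrm{d}t}=\lambda\chi_t,\qquad\text{where}\qquad\chi_t\coloneqq v_t-u\bigl(\Phi(t,\overline Y_{t-},v_t)\bigr).
\]
The right-hand side is locally Lipschitz in $v_t$. By (a) and (c), $a_t\coloneqq u^{-1}(v_t)$ satisfies $0\leq\mathrm{d}a_t/\mathrm{d}t\leq\lambda Ma_t$. So the solution exists on $[0,T]$, is adapted, and stays in a fixed compact subset of $I$. In particular, $\chi$ is non-negative, bounded and predictable.

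Consider the frictionless wealth process
\[
W_t\coloneqq c+\int_0^t\partial_y\Phi(s,\overline Y_{s-},v_s)\dd\widehat Y_s.
\]
In It\^o's formula for $\Phi(t,\overline Y_t,v_t)$, the second-order term and the jump corrections are non-positive by concavity, and the $\mathrm{d}t$ term is non-positive by (b). Since $\partial_y\Phi\geq0$, we obtain
\[
0<\Phi(t,\overline Y_t,v_t)\leq c+\int_0^t\partial_y\Phi(s,\overline Y_{s-},v_s)\dd\overline Y_s\leq W_t.
\]
The trader follows this strategy up to time $\rho\wedge T$, and then holds cash. If $\rho>T$, then $u(W_T)\geq v_T$. If $\rho\leq T$, then $u(W_\rho)\geq v_\rho-\chi_\rho$, because $\overline Y_\rho=\overline Y_{\rho-}$. Consequently,
\[
\E\bigl(u(W_{\rho\wedge T})\bigr)\geq\E\bigl(v_{\rho\wedge T}-\chi_\rho\ind{\{\rho\leq T\}}\bigr)=v_0+\E\biggl(\int_0^{\rho\wedge T}(\lambda-\lambda_s)\chi_s\dd s\biggr)\geq v_0.\qedhere
\]
\end{proof}

\begin{theorem}
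\label{thm:value}
The value of Problem~\eqref{eq:V} depends on relative risk aversion as follows.
\begin{enumerate}
\item If $\eta\leq2$ everywhere, then, for all $c>0$ and $y\in(0,1)$,
\begin{equation}
\label{eq:lottery}
V(c,y)=pu(c)+(1-p)u(c/y).
\end{equation}
\item If $\eta(w)>2$ for some $w$, then $V(c,y)$ is strictly less than the right-hand side of \eqref{eq:lottery}, for some $c>0$ and $y\in(0,1)$.
\item If $\eta$ is non-decreasing and $\eta\geq2$, then $u(\infty)<\infty$. For all $c>0$ and $y\in(0,1)$, we have $V(c,y)=u(a)$, where $(a,z)$ is the unique positive solution to
\begin{equation}
\label{eq:chord}
ya+(1-y)z=c\qquad\text{and}\qquad u(a)=pu(z)+(1-p)u(\infty).
\end{equation}
\end{enumerate}
These statements remain true if the infimum in \eqref{eq:V} is restricted to markets that have one asset and an independent exponential recall time, and that satisfy NFLVR.
\end{theorem}
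\begin{proof}
All the upper bounds below come from Lemma~\ref{lem:upper}, which accounts for the final assertion.

\smallskip\noindent(a): Let $v_*$ denote the right-hand side of \eqref{eq:lottery}, so that $\varphi(0,y,v_*)=c$. Lemma~\ref{lem:upper}, with $y_1=y_2=y$ and $v\downarrow v_*$, gives $V(c,y)\leq v_*$.

For the reverse inequality, we apply Lemma~\ref{lem:lower} with $\Phi=\varphi$. By \eqref{eq:h}, $h$ is convex. For $w>0$, the inequality $w\leq\varphi(t,y,v)$ is equivalent to
\[
p_twh(1/w)+(1-p_t)wh(y/w)-vw\leq0.
\]
The left-hand side is jointly convex in $(y,w)$, since the perspective $(x,w)\mapsto wh(x/w)$ of a convex function is convex. Hence, $\varphi$ is concave in $y$, and hypothesis (a) of the lemma holds.

Put $N\coloneqq p_tu'(\varphi)+(1-p_t)u'(\varphi/y)/y$. Differentiating \eqref{eq:phi}, and using $\mathrm{d}p_t/\mathrm{d}t=-\lambda(1-p_t)$, gives $N\partial_v\varphi=1$ and
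\[
N\partial_t\varphi=-\lambda(1-p_t)\bigl(u(\varphi/y)-u(\varphi)\bigr)=-\lambda\bigl(v-u(\varphi)\bigr).
\]
So hypothesis (b) holds with equality. Finally, $\varphi\geq\varepsilon a$ for $y\geq\varepsilon$, and $w^2u'(w)$ is non-decreasing. Thus, $v-u(\varphi)\leq au'(\varepsilon a)\leq\varepsilon^{-2}au'(a)$, which is hypothesis (c). Given $v_0<v_*$ in $I$, we have $\varphi(0,\varepsilon+(1-\varepsilon)y,v_0)\leq c$ for small $\varepsilon$. It follows that $V(c,y)\geq v_*$.

\smallskip\noindent(b): By \eqref{eq:h}, $h$ is strictly concave on some open interval. Since $h$ is continuous and strictly decreasing, there are distinct pairs $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ of points in that interval, with $\beta_i<\alpha_i$, at which $ph(\alpha_i)+(1-p)h(\beta_i)$ has the same value $v$. Let $(\alpha,\beta)$ be their midpoint, and set
\[
c\coloneqq\frac1\alpha,\qquad y\coloneqq\frac\beta\alpha,\qquad y_i\coloneqq\frac{\beta_i}{\alpha_i},\qquad q_i\coloneqq\frac{\alpha_i}{2\alpha}.
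\]
Then $\sum_iq_i=1$, $\sum_iq_iy_i=y$ and $\varphi(0,y_i,v)=1/\alpha_i$, so that $\sum_iq_i\varphi(0,y_i,v)=c$. Applying Lemma~\ref{lem:upper} at levels decreasing to $v$, and then strict concavity, gives
\[
V(c,y)\leq v<ph(\alpha)+(1-p)h(\beta)=pu(c)+(1-p)u(c/y).
\]

\smallskip\noindent(c): Here $w^2u'(w)$ is non-increasing, so $u(0+)=-\infty$ and $u(\infty)<\infty$. Normalise $u(\infty)=0$, in which case $I=(-\infty,0)$. The function
\[
\Psi(v)\coloneqq yu^{-1}(v)+(1-y)u^{-1}(v/p)
\]
is an increasing bijection from $I$ to $(0,\infty)$. So \eqref{eq:chord} has a unique solution, and the claimed value is $v_*\coloneqq\Psi^{-1}(c)$.

Let $v\in(v_*,0)$. Since $u<0$, \eqref{eq:phi} gives $\varphi(0,y_1,v)\geq u^{-1}(v/p)$, for all $y_1$. Take $y_2=1$ and let $y_1\downarrow0$, so that $q_1\to1-y$. Because $\Psi(v)>c$, the hypothesis of Lemma~\ref{lem:upper} eventually holds. Hence, $V(c,y)\leq v_*$.

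For the reverse inequality, put $r_t\coloneqq1-(1-\varepsilon)\e^{-\lambda(T-t)}\in[\varepsilon,1)$, and define
\[
\Phi(t,y,v)\coloneqq ya+(1-y)z,\qquad\text{where}\qquad a\coloneqq u^{-1}(v)>z\coloneqq u^{-1}(v/r_t).
\]
Hypothesis (a) of Lemma~\ref{lem:lower} is immediate. For the others, observe that
\[
\epsilon_u(w)\coloneqq\frac{|u(w)|}{wu'(w)}=\int_1^\infty\frac{u'(sw)}{u'(w)}\dd s=\int_1^\infty\exp\biggl(-\int_1^s\frac{\eta(xw)}{x}\dd x\biggr)\dd s
\]
is non-increasing in $w$ and at most one. Hence, $v-u(\Phi)\leq|u(z)|\leq|v|/\varepsilon\leq au'(a)/\varepsilon$, which is hypothesis (c). Moreover,
\[
\frac{\partial_va}{a}=\frac{\epsilon_u(a)}{|v|}\leq\frac{\epsilon_u(z)}{|v|}=\frac{\partial_vz}{z},\qquad\text{whence}\qquad0<\partial_v\Phi\leq\frac{\Phi}{z}\,\partial_vz.
\]
Next, $1/\Phi$ is the average of $1/z$ and $1/a$, with weights $(1-y)z/\Phi$ and $ya/\Phi$. Since $h$ is concave,
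\[
0\leq v-u(\Phi)\leq\frac{(1-y)z}{\Phi}\bigl(v-u(z)\bigr).
\]
Finally, $\mathrm{d}r_t/\mathrm{d}t=-\lambda(1-r_t)$ gives $\partial_tz=-\lambda(v-u(z))\partial_vz$. Multiplying the last two bounds, we obtain
\[
\lambda\bigl(v-u(\Phi)\bigr)\partial_v\Phi\leq\lambda(1-y)\bigl(v-u(z)\bigr)\partial_vz=-\partial_t\Phi,
\]
which is hypothesis (b). If $v_0<v_*$, then $\Phi(0,\varepsilon+(1-\varepsilon)y,v_0)\to\Psi(v_0)<c$ as $\varepsilon\downarrow0$. It follows that $V(c,y)\geq v_*$.
\end{proof}

Parts (a) and (c) cover every trader with constant relative risk aversion, including the risk-neutral trader of \citet{GH19}. We do not obtain a closed form for utilities outside those two classes.

\section{Comparative Static Analysis}
\label{sec:statics}
\subsection{The impact of a change in risk aversion}
For constant $\eta\geq0$, Theorem~\ref{thm:value} gives the certainty equivalent
\begin{equation}
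\label{eq:CRRA}
u^{-1}\bigl(V(c,y)\bigr)=
\begin{cases}
c\bigl(p+(1-p)y^{\eta-1}\bigr)^{-1/(\eta-1)}&\text{if $\eta\leq2$};\\[1ex]
c\bigl(y+(1-y)p^{1/(\eta-1)}\bigr)^{-1}&\text{if $\eta\geq2$},
\end{cases}
\end{equation}
where the first expression means $cy^{-(1-p)}$ if $\eta=1$. Both expressions tend to $c/y$ as $p\downarrow0$. The shortfall is of order $p$ if $\eta\leq2$, and of order $p^{1/(\eta-1)}$ if $\eta>2$.

The two regimes correspond to different dangers. For $\eta\leq2$, the worst market delays convergence, so recall merely deprives the trader of his profit. For $\eta>2$, it threatens to widen the spread almost to its limit and then delay convergence, so recall locks in a loss.

The table shows the certainty equivalent gain as a percentage of collateral, for $y=1/2$ and $T=1$ year. Without recall, the trader could secure a gain of 100\%. The first row uses the default intensity of \citet{GH19}, and the second corresponds to the monthly frequency reported by \citet{DA02}.
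\[
\begin{array}{c|ccccc}
&\eta=0&\eta=1&\eta=2&\eta=5&\eta=10\\\hline
\lambda=0.01&99.0&98.6&98.0&52.0&25.1\\
\lambda=0.24&78.7&72.5&64.8&19.1&8.6
\end{array}
\]
A 1\% chance of recall removes about 2\% of the guaranteed gain when $\eta=2$, and almost half of it when $\eta=5$.

\subsection{The impact of a change in the recall intensity or maturity}
Formula \eqref{eq:CRRA} can also be read as a limit on mispricing. Consider a market that satisfies conditions (i) and (ii) of Section~\ref{sec:value}, and a spread with $D\leq b$, $D_0\in(0,b)$ and $D_T=0$. Suppose a trader with constant relative risk aversion $\eta\geq2$ cannot earn a certainty equivalent return of more than $g>0$ on his collateral. Setting $y=1-D_0/b$ in \eqref{eq:CRRA} gives
\[
\frac{D_0}{b}\leq\frac{g}{1+g}\cdot\frac{1}{1-(1-\e^{-\lambda T})^{1/(\eta-1)}}.
\]
The bound is sharp. By the last assertion of Theorem~\ref{thm:value}, every smaller ratio in $(0,1)$ occurs in a market that satisfies NFLVR with recall and respects the cap on returns.

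The second factor measures the additional mispricing that recall risk can sustain. It depends on the recall intensity and the maturity only through $\lambda T$, and it increases with that product. This agrees in direction with the finding of \citet{ERR18} that put-call parity violations are larger for options with longer maturities.

\begin{thebibliography}{99}
\bibitem[Aksamit et~al.(2017)]{ACDJ17} Aksamit, A., T. Choulli, J. Deng, and M. Jeanblanc (2017). No-arbitrage up to random horizon for quasi-left-continuous models. \emph{Finance Stoch.} 21, 1103--1139.
\bibitem[Ansel and Stricker(1994)]{AS94} Ansel, J.-P. and C. Stricker (1994). Couverture des actifs contingents et prix maximum. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 303--315.
\bibitem[Avellaneda and Lipkin(2009)]{AL09} Avellaneda, M. and M. Lipkin (2009). A dynamic model for hard-to-borrow stocks. \emph{Risk} 22(6), 92--97.
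\bibitem[Barles and Soner(1998)]{BS98} Barles, G. and H. M. Soner (1998). Option pricing with transaction costs and a nonlinear Black--Scholes equation. \emph{Finance Stoch.} 2, 369--397.
\bibitem[Blanchet-Scalliet et~al.(2008)]{BEJM08} Blanchet-Scalliet, C., N. El Karoui, M. Jeanblanc, and L. Martellini (2008). Optimal investment decisions when time-horizon is uncertain. \emph{J. Math. Econom.} 44, 1100--1113.
\bibitem[Chau and Tankov(2015)]{CT15} Chau, H. N. and P. Tankov (2015). Market models with optimal arbitrage. \emph{SIAM J. Financial Math.} 6, 66--85.
\bibitem[Choulli and Yansori(2018)]{CY18} Choulli, T. and S. Yansori (2018). Explicit description of all deflators for markets under random horizon. arXiv:1803.10128.
\bibitem[Coculescu and Jeanblanc(2019)]{CJ19} Coculescu, D. and M. Jeanblanc (2019). Some no-arbitrage rules under short-sales constraints, and applications to converging asset prices. \emph{Finance Stoch.} 23, 397--421.
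\bibitem[Czichowsky and Schweizer(2011)]{CS11} Czichowsky, C. and M. Schweizer (2011). Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands. In \emph{S\'eminaire de Probabilit\'es XLIII}, 413--436. Springer.
\bibitem[D'Avolio(2002)]{DA02} D'Avolio, G. (2002). The market for borrowing stock. \emph{J. Financ. Econ.} 66, 271--306.
\bibitem[Delbaen and Schachermayer(1994)]{DS94} Delbaen, F. and W. Schachermayer (1994). A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.} 300, 463--520.
\bibitem[Delbaen and Schachermayer(1995)]{DS95} Delbaen, F. and W. Schachermayer (1995). Arbitrage possibilities in Bessel processes and their relations to local martingales. \emph{Probab. Theory Related Fields} 102, 357--366.
\bibitem[Engelberg et~al.(2018)]{ERR18} Engelberg, J. E., A. V. Reed, and M. C. Ringgenberg (2018). Short-selling risk. \emph{J. Finance} 73, 755--786.
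\bibitem[Fernholz and Karatzas(2011)]{FK11} Fernholz, D. and I. Karatzas (2011). Optimal arbitrage under model uncertainty. \emph{Ann. Appl. Probab.} 21, 2191--2225.
\bibitem[Fernholz(2002)]{Fer02} Fernholz, E. R. (2002). \emph{Stochastic Portfolio Theory}. Springer.
\bibitem[F\"ollmer and Kramkov(1997)]{FK97} F\"ollmer, H. and D. Kramkov (1997). Optional decompositions under constraints. \emph{Probab. Theory Related Fields} 109, 1--25.
\bibitem[Glover and Hulley(2019)]{GH19} Glover, K. and H. Hulley (2019). Short selling with margin risk and recall risk. arXiv:1903.11804.
\bibitem[Jacod and Shiryaev(2003)]{JS03} Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes} (2nd ed.). Springer.
\bibitem[Kabanov(1997)]{Kab97} Kabanov, Yu. M. (1997). On the FTAP of Kreps--Delbaen--Schachermayer. In \emph{Statistics and Control of Stochastic Processes}, 191--203. World Scientific.
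\bibitem[Kallsen(2004)]{Kal04} Kallsen, J. (2004). $\sigma$-localization and $\sigma$-martingales. \emph{Theory Probab. Appl.} 48, 152--163.
\bibitem[Karatzas and Kardaras(2007)]{KK07} Karatzas, I. and C. Kardaras (2007). The num\'eraire portfolio in semimartingale financial models. \emph{Finance Stoch.} 11, 447--493.
\bibitem[Lamont and Thaler(2003)]{LT03} Lamont, O. A. and R. H. Thaler (2003). Can the market add and subtract? Mispricing in tech stock carve-outs. \emph{J. Polit. Econ.} 111, 227--268.
\bibitem[Liu and Longstaff(2004)]{LL04} Liu, J. and F. A. Longstaff (2004). Losing money on arbitrage: Optimal dynamic portfolio choice in markets with arbitrage opportunities. \emph{Rev. Financ. Stud.} 17, 611--641.
\bibitem[Loewenstein and Willard(2000)]{LW00} Loewenstein, M. and G. A. Willard (2000). Local martingales, arbitrage, and viability: Free snacks and cheap thrills. \emph{Econom. Theory} 16, 135--161.
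\bibitem[Ludkovski and Shen(2013)]{LS13} Ludkovski, M. and Q. Shen (2013). European option pricing with liquidity shocks. \emph{Int. J. Theor. Appl. Finance} 16(7).
\bibitem[Ofek et~al.(2004)]{ORW04} Ofek, E., M. Richardson, and R. F. Whitelaw (2004). Limited arbitrage and short sales restrictions: Evidence from the options markets. \emph{J. Financ. Econ.} 74, 305--342.
\bibitem[Pulido(2014)]{Pul14} Pulido, S. (2014). The fundamental theorem of asset pricing, the hedging problem and maximal claims in financial markets with short sales prohibitions. \emph{Ann. Appl. Probab.} 24, 54--75.
\bibitem[Ruf and Runggaldier(2013)]{RR13} Ruf, J. and W. Runggaldier (2013). A systematic approach to constructing market models with arbitrage. arXiv:1309.1988.
\bibitem[Shleifer and Vishny(1997)]{SV97} Shleifer, A. and R. W. Vishny (1997). The limits of arbitrage. \emph{J. Finance} 52, 35--55.
\bibitem[Soner et~al.(1995)]{SSC95} Soner, H. M., S. E. Shreve, and J. Cvitani\'c (1995). There is no nontrivial hedging portfolio for option pricing with transaction costs. \emph{Ann. Appl. Probab.} 5, 327--355.
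\end{thebibliography}
\end{document}
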